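# Rates of language change for finite maximum entropy grammars under a randomly halted Robbins-Monro type learning algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a language that is handed down through many generations of learners, each of whom acquires a maximum entropy grammar by Jäger's algorithm with constant gain. The generator is finite, competing candidates have distinct violation vectors, constraint ranks are arbitrary real numbers, and each learner has one teacher. A learner's grammar is passed on after a number of observations that is uniformly distributed between $n_0$ and $n$, where $n\to\infty$ and $n/n_0$ outgrows every power of $\ln n$.

We prove that, for every gain, variation disappears and the succession of languages is asymptotically a continuous-time Markov chain on the categorical languages of Harmonic Grammar. The limiting rates obey a linear equation whose right-hand side is the maximum margin ranking. Under a non-degeneracy condition, which holds for instance when violation differences are linearly independent, the rates are explicit: a contrast is reversed at a rate equal to its support vector multiplier divided by its frequency of use. Typological frequencies can then be computed without simulation. We obtain an arcsine law in a model of word order harmony and an inverse fourth power law in a model of counting cumulativity.

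## Notation and abbreviations

| | |
|---|---|
| $\lVert v\rVert$ | Euclidean norm |
| $\#A$ | number of elements of $A$ |
| $\mathrm D(p\Vert q)$ | Kullback-Leibler divergence |
| $\mathrm E[X;A]$ | expectation of $X\cdot\mathbf 1_A$ |
| rate matrix | matrix with non-negative off-diagonal entries and zero row sums |
| OT | Optimality Theory |

## Introduction

This work derives rates of language change, and from them the frequencies of language types, from a gradual learning algorithm. The algorithm is the one proposed by Jäger (2003) for the maximum entropy version of stochastic OT (Goldwater and Johnson, 2003).

Fischer (2005) analysed a single learner facing a fixed source of data. For constant gain he regarded the constraint rankings as a Markov chain on a grid and gave conditions for convergence to stochastic equilibrium. His regularity assumption excludes languages without variation, and the condition for halting is left unspecified. Both matters become essential once the learner serves as a source of data in her turn. The fluctuations which Fischer describes accumulate over the generations and drive the language into the case he excluded. From then on, change depends on what is still unlearned when learning halts.

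Repeated transmission is known as iterated learning. Its interest for OT is typological: a constraint set says which languages are possible, and learning may explain why some of them are common and others rare. For gradual learners this programme has been pursued by simulation, with chains of generations or with interacting agents (Jäger, 2004; Pater, 2012; Staubs, 2014; Hughto, 2018). Comparing learning speeds does not suffice, since a more learnable language need not become more frequent (Rafferty et al., 2011). The transition rates between languages are needed.

General answers exist for other kinds of learners. Griffiths and Kalish (2007) showed that a chain of Bayesian learners who sample from their posterior converges to the prior. Jangjoo et al. (2025) treat repeated off-line estimation in exponential families. They show that maximum likelihood makes the sufficient statistics a martingale, which is eventually absorbed, and they obtain a stationary density from a diffusion approximation when a prior or external data are added. Jäger's learner has no prior and does not compute the maximum likelihood estimate. We know of no earlier derivation of its transition rates for general constraint sets.

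We give one for finite generators, a single teacher per learner, and a long halting time that is uniformly distributed over a wide range. In the non-degenerate case the result reads

$$\text{rate at which a contrast is reversed}\;=\;\frac{\text{its multiplier in the maximum margin problem}}{\text{its frequency of use}}.$$

Several known ideas enter the proof.

- Gradient descent on separable data follows the maximum margin direction (Soudry et al., 2018; Nacson et al., 2019, for stochastic gradients with small constant gain). We prove a version with sampled outputs, arbitrary gain and a teacher who makes occasional errors.
- Our two balance equations are finite-time forms of stationarity identities, see Babichev and Bach (2018) and Yaida (2019).
- Boundedness comes from a quantitative form of the perceptron cycling theorem (Block and Levin, 1970).
- The passage from an error rate to a rate of change follows the reasoning of Kimura (1968) for neutral mutations.

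The main additional work is to show that the noise of the algorithm removes variation quickly, and that it separates a mixture of errors into single contrasts while these errors are still rare.

Chapter 1 introduces the model and states the limit theorems. Chapter 2 contains the proof of convergence. Chapter 3 interprets the rates and applies them to two syntactic examples. A deterministic lemma is proved in appendix A.

# Chapter 1. Iterated learning of maximum entropy grammars

Section 1.1 defines the chain of generations. Section 1.2 describes the languages between which it moves, and section 1.3 states the results.

## 1.1 Jäger's algorithm and the chain of generations

Let $G\subseteq I\times O$ be a generator with non-empty candidate sets $O_i$, let $c\colon G\to\mathbb N_0^N$ be a feature function, and let $\tilde p$ be a distribution on the set $I$ of inputs. We assume throughout:

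**(H1)** $G$ is finite, $\tilde p(i)>0$ for all $i$, some $O_i$ has at least two elements, and $c(i,\cdot)$ is injective on each $O_i$.

The grammar with ranking $r\in\mathbb R^N$ and its mean violation vector are

$$p_r(o|i)=\frac{e^{-\langle r,c(i,o)\rangle}}{Z_r(i)},\qquad p_r(i,o)=\tilde p(i)\,p_r(o|i),\qquad m(r)=\mathrm E_{p_r}(c),$$

where $Z_r(i)$ is the normalizing constant. Fix a gain $\eta>0$ and an initial ranking $r_{in}\in\mathbb R^N$. Given independent observations $(i_t,o_t)$ from a distribution on $G$, Jäger's algorithm draws its own output $\tilde o_t$ from $p_{R_t}(\cdot|i_t)$ and computes

$$R_0=r_{in},\qquad R_{t+1}=R_t+\eta\Delta_t,\qquad \Delta_t=c(i_t,\tilde o_t)-c(i_t,o_t).\tag{1.1}$$

**Definition 1.1.** Let $1\le n_0<n$ be integers. The *chain of generations* $(\rho_k)$ starts from an arbitrary ranking $\rho_0$. Given $\rho_k$, run (1.1) on fresh observations from $p_{\rho_k}$, draw $\tau$ independently and uniformly from $\{n_0,\dots,n-1\}$, and set $\rho_{k+1}=R_\tau$.

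Thus a speaker keeps learning and is taken as a model at a random age. We write $\mathrm P_r,\mathrm E_r$ when $\rho_0=r$, and $\mathcal F_k$ for the history up to generation $k$, including the learning runs. Limits are taken as $n\to\infty$ under the hypothesis

**(H2)** $n_0=n_0(n)$ satisfies $\ln(n/n_0)/\ln\ln n\to\infty$.

Both $n_0=1$ and $n_0=\lfloor n^{0.99}\rfloor$ are allowed. Set

$$\lambda=\ln n,\qquad B=\ln(n/n_0),\qquad n'=n-n_0,\qquad K=\eta n/B.$$

Language change will take place on the scale of $K$ generations.

## 1.2 Categorical languages and their margins

Let $L$ select one candidate $L(i)\in O_i$ for each input. Its set of *contrasts* is

$$\mathcal D_L=\{c(i,o)-c(i,L(i))\mid (i,o)\in G,\ o\ne L(i)\}.$$

**Definition 1.2.** We call $L$ a *categorical language* if some $w\in\mathbb R^N$ satisfies $\langle w,d\rangle\ge1$ for all $d\in\mathcal D_L$. The shortest such vector is the *maximum margin ranking* $w_L$. The set of *support vectors* is $\mathcal S_L=\{d\in\mathcal D_L\mid\langle w_L,d\rangle=1\}$.

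These are the languages of Harmonic Grammar with real weights and no ties. They form a finite set $\mathcal L$. By the Karush-Kuhn-Tucker conditions there are multipliers with

$$w_L=\sum_{d\in\mathcal S_L}\alpha_L(d)\,d,\qquad\alpha_L(d)\ge0.\tag{1.2}$$

Put $m_L=\sum_i\tilde p(i)\,c(i,L(i))$. For $L'\ne L$, the vector $m_{L'}-m_L$ lies in the convex cone generated by $\mathcal D_L$, and

$$\langle w_L,m_{L'}-m_L\rangle\ge\min_i\tilde p(i).\tag{1.3}$$

Let $F_L(d)$ be the smallest face of this cone containing $d$. Choose $v_{L,d}$ such that $\langle v_{L,d},\cdot\rangle$ is non-negative on the cone and vanishes there exactly on $F_L(d)$.

**Definition 1.3.** A rate matrix $Q$ on $\mathcal L$ is *admissible* if, for every $L$,

**(Q1)** $\sum_{L'}Q(L,L')\,(m_{L'}-m_L)=w_L$,

**(Q2)** $Q(L,L')>0$ implies $m_{L'}-m_L\in F_L(d)$ for some $d\in\mathcal S_L$.

**Definition 1.4.** The pair $(G,c)$ is *non-degenerate* if, for every $L\in\mathcal L$, the multipliers in (1.2) are unique and $F_L(d)$ is a ray for each $d\in\mathcal S_L$.

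This holds whenever each $\mathcal D_L$ is linearly independent. In particular it holds if every input output pair has a constraint that it alone violates, whatever the other constraints are.

In the non-degenerate case let $d\in\mathcal S_L$. For each input let $k_i\ge0$ be the largest number such that $c(i,L(i))+k_id$ is the violation vector of a candidate for $i$. Call that candidate $L^d(i)$, and set

$$f_L(d)=\sum_i\tilde p(i)\,k_i.$$

Then $L^d$ is $L$ with the contrast $d$ reversed. It belongs to $\mathcal L$, being strictly optimal for $v_{L,d}-\xi d$ with small $\xi>0$. If no other contrast is a multiple of $d$, then $f_L(d)$ is simply the probability of an input at which $d$ occurs. Define the rate matrix $Q^*$ by

$$Q^*(L,L^d)=\frac{\alpha_L(d)}{f_L(d)},\qquad d\in\mathcal S_L,\tag{1.4}$$

all other off-diagonal entries being zero.

## 1.3 The limit theorems

Let $\Lambda(r)$ select for each input the most probable output under $p_r$, ties being broken by the lexicographic order of violation vectors. A small perturbation of $r$ shows that $\Lambda(r)\in\mathcal L$. The language of generation $k$ is $\Lambda_k=\Lambda(\rho_k)$. Let $\varepsilon_L(r)$ be the $p_r$-probability of a pair with $o\neq L(i)$.

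Every $p_r$ has full support on $G$. Hence the values which $\rho_1$ takes with positive probability form a finite set that does not depend on $\rho_0$, and the chain of generations has a unique stationary distribution. Its image under $\Lambda$ is the *typology* $\nu_n$.

**Theorem 1.1 (Markov limit).** *Assume (H1) and (H2), and let $\eta>0$ and $r_{in}$ be arbitrary. Assertions (i) and (ii) hold uniformly in $\rho_0$ and in $k\ge(\ln n)^6$.*

*(i) $\mathrm E\,\varepsilon_{\Lambda_k}(\rho_k)=O\big((\ln n)^4/n\big)$, and $\rho_k/\ln n-w_{\Lambda_k}\to0$ in probability.*

*(ii) There is a bounded sequence of rate matrices $Q_n$, all of whose limit points are admissible, such that for every $T\ge0$ and $L\in\mathcal L$*

$$\mathrm E\,\Big|\,\mathrm P\big(\Lambda_{k+\lfloor TK\rfloor}=L\mid\mathcal F_k\big)-e^{TQ_n}(\Lambda_k,L)\Big|\longrightarrow0.$$

*(iii) Every limit point $\nu$ of $(\nu_n)$ satisfies $\nu Q=0$ for some admissible $Q$.*

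**Theorem 1.2 (Rates of change).** *Assume in addition that $(G,c)$ is non-degenerate. Then $Q^*$ is the only admissible matrix, so $Q_n\to Q^*$. If $Q^*$ has a unique invariant distribution, then $\nu_n$ converges to it, for every gain and every initial ranking.*

*Proof of theorem 1.2 from theorem 1.1.* Let $Q$ be admissible and $Q(L,L')>0$. By (Q2), $m_{L'}-m_L$ lies on the extreme ray spanned by some $d\in\mathcal S_L$. Each of its summands $\tilde p(i)\big(c(i,L'(i))-c(i,L(i))\big)$ therefore lies on that ray. One of them is non-zero, so $\langle w_{L'},d\rangle<0$. It follows that $L'$ takes the largest available multiple of $d$ at every input, that is, $L'=L^d$.

Since $m_{L^d}-m_L=f_L(d)\,d$, condition (Q1) becomes $\sum_dQ(L,L^d)f_L(d)\,d=w_L$. Uniqueness of the multipliers gives (1.4). □

# Chapter 2. Convergence of the chain of generations

This chapter proves theorem 1.1. Section 2.1 derives two identities for a single learner. Sections 2.2 and 2.3 establish part (i). Section 2.4 yields the Markov property and (Q1), and section 2.5 yields (Q2).

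The letters $a$ and $C$ denote small and large positive constants. They depend only on $G,c,\tilde p,\eta,r_{in}$ and may change from line to line. We always take $n$ sufficiently large.

## 2.1 Two balance equations

For $L\in\mathcal L$ and $d\in\mathcal D_L$, let $x_d(r)$ be the $p_r$-probability of a pair with $c(i,o)-c(i,L(i))=d$. Then $\varepsilon_L=\sum_dx_d$. Define

$$z_L(r)=m(r)-m_L=\sum_dx_d(r)\,d,\qquad\ell_L(r)=\langle w_L,z_L(r)\rangle,\qquad\varepsilon_L^\circ(r)=\sum_{d\notin\mathcal S_L}x_d(r).$$

The same notation applies to any distribution $p$ on $G$ with input marginal $\tilde p$. We have $\varepsilon_L\le\ell_L\le C\varepsilon_L$ and $\|z_L\|\le C\varepsilon_L$. If $I_d$ is the set of inputs at which $d$ occurs, then

$$x_d(r)=e^{-\langle r,d\rangle}\sum_{i\in I_d}\tilde p(i)\,p_r(L(i)|i),\qquad p_r(L(i)|i)\ge1-C\varepsilon_L(r).\tag{2.1}$$

Distinguishing whether $p_r(L(i)|i)\ge\frac12$ for an input $i\in I_d$, we obtain

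$$x_d(r)\le e^{-\langle r,d\rangle},\qquad\varepsilon_L(r)\ge a\min\{1,e^{-\langle r,d\rangle}\}.\tag{2.2}$$

Choose $\beta>0$ such that $\langle w_L,d\rangle\ge1+\beta$ for all $L$ and all $d\in\mathcal D_L\setminus\mathcal S_L$. If $b\ge0$ and $\|r-bw_L\|\le\theta$, then (2.2) gives

$$ae^{-b-C\theta}\le\varepsilon_L(r)\le Ce^{-b+C\theta},\qquad\varepsilon_L^\circ(r)\le Ce^{-(1+\beta)b+C\theta}.\tag{2.3}$$

**Lemma 2.1.** *For every distribution of the observations and every $x\ge0$,*

$$\mathrm P\Big(\max_{t\le n}\|R_t\|>C(\lambda+x)\Big)\le n^{-3}e^{-x}.$$

*In particular, $\max_{t\le n}\|R_t\|$ and $\|\rho_k\|$, $k\ge1$, have second moments at most $C\lambda^2$.*

*Proof.* We have $p_r(\tilde o|i)\le e^{-\langle r,c(i,\tilde o)-c(i,o)\rangle}$ for any two candidates. Hence $\mathrm P(\langle R_t,\Delta_t\rangle>b)\le\#G\,e^{-b}$. Take $b=4\lambda+x+\ln\#G$. Outside an event of probability $n^{-3}e^{-x}$, it holds that $\langle R_{t+1},\Delta_t\rangle\le b+C$ for all $t<n$. Now apply lemma A.1. □

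Write $\mathrm D(r'\|r)$ for $\mathrm D(p_{r'}\|p_r)$. The form of the Gibbs distributions gives

$$\mathrm D^s(r',r):=\mathrm D(r'\|r)+\mathrm D(r\|r')=\langle r'-r,\,m(r)-m(r')\rangle.$$

With teacher $r$ we have $\mathrm E(\Delta_t\mid R_0,\dots,R_t)=m(R_t)-m(r)$. Summing over $n_0\le t<n$ yields the first balance equation,

$$g(r):=\mathrm E_r\,m(\rho_1)-m(r)=\frac{\mathrm E(R_n-R_{n_0})}{\eta n'},\qquad\|g(r)\|\le\frac{C\lambda}n.\tag{2.4}$$

The expected increment of $\|R_t-r\|^2$ is $-2\eta\,\mathrm E\,\mathrm D^s(R_t,r)+\eta^2\,\mathrm E\|\Delta_t\|^2$. Summing again yields the second,

$$\mathrm E_r\,\mathrm D^s(\rho_1,r)=\frac\eta2\,\mathrm E\|\Delta_\tau\|^2+O\Big(\frac{\lambda^2+\|r\|^2}n\Big).\tag{2.5}$$

Given the input, teacher and learner produce their outputs independently. So they disagree with probability at least $\varepsilon_{\Lambda(r)}(r)$, and then $\|\Delta_\tau\|\ge1$ by (H1). They can disagree only if one of them deviates from $L$. With (2.4) this gives, for every $L$,

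$$\varepsilon_{\Lambda(r)}(r)\le\mathrm E\|\Delta_\tau\|^2\le C\big(\ell_L(r)+\lambda/n\big).\tag{2.6}$$

## 2.2 Loss of variation

By (2.4), a learner reproduces the teacher's mean violations almost without bias. By (2.5), she nevertheless differs from the teacher as long as there is variation. This difference lowers the entropy.

**Proposition 2.1.** *For all $\rho_0$ and $k\ge\lambda^4$, we have $\mathrm E\,\varepsilon_{\Lambda_k}(\rho_k)\le C\lambda^4/n$.*

*Proof.* Let $\mathrm H(r)=-\mathrm E_{p_r}\ln p_r(o|i)$. Direct calculation gives

$$\mathrm H(r')=\mathrm H(r)+\langle r,m(r')-m(r)\rangle-\mathrm D(r'\|r).\tag{2.7}$$

The entropy of a distribution is at least one minus its largest probability. Together with Fano's inequality this yields, for $\varepsilon=\varepsilon_{\Lambda(r)}(r)$,

$$\varepsilon\le\mathrm H(r)\le C\varepsilon\ln(e/\varepsilon)\le C\lambda(\varepsilon+1/n).\tag{2.8}$$

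For distinct positive numbers $p,q$ and $b=\ln(p/q)$,

$$(p-q)\,b=(\sqrt p-\sqrt q)^2\,b\coth(b/4)\le(4+|b|)(\sqrt p-\sqrt q)^2.$$

Moreover $\sum(\sqrt{p_r}-\sqrt{p_{r'}})^2\le\mathrm D(r'\|r)$ and $|\ln(p_r/p_{r'})|\le C\|r-r'\|$. Therefore

$$\mathrm D^s(r',r)\le(4+C\|r-r'\|)\,\mathrm D(r'\|r),\qquad\mathrm D^s(r',r)\le C\|r-r'\|.$$

Let $k\ge1$. Apply the first bound on the event that $\rho_k$ and $\rho_{k+1}$ have norm at most $C\lambda$. Apply the second on the complement, which has probability at most $2n^{-3}$. By (2.5), (2.6) and lemma 2.1,

$$\mathrm E\,\varepsilon_{\Lambda_k}(\rho_k)\le C\lambda\,\mathrm E\,\mathrm D(\rho_{k+1}\|\rho_k)+C\lambda^2/n.$$

Combining this with (2.4), (2.7) and (2.8), we find

$$\mathrm E\,\mathrm H(\rho_{k+1})\le(1-a\lambda^{-2})\,\mathrm E\,\mathrm H(\rho_k)+C\lambda^2/n.$$

Since $\mathrm H$ is bounded, iteration gives $\mathrm E\,\mathrm H(\rho_k)\le C\lambda^4/n$ for $k\ge\lambda^4$. The claim follows from (2.8). □

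## 2.3 Convergence to the maximum margin ranking

We now follow one learner whose teacher is almost categorical.

**Proposition 2.2.** *Let $L\in\mathcal L$ and $\theta\ge\ln\lambda$. Let the observations have a distribution $p$ with input marginal $\tilde p$ and $\varepsilon_L(p)\le e^\theta/n$. Put $Y_t=R_t-w_L\ln(t+1)$. Then*

$$\mathrm P\Big(\max_{t\le n}\|Y_t\|>C\theta\Big)\le Ce^{-\theta}+n\,\varepsilon_L^\circ(p).$$

*Proof.* If $e^{3\theta}>n$, lemma 2.1 suffices. Assume therefore $e^{3\theta}\le n$. Let $d_t,\tilde d_t\in\mathcal D_L\cup\{0\}$ be the violation vectors of $o_t$ and $\tilde o_t$ minus that of $L(i_t)$. Then

$$Y_{t+1}=Y_t+\eta\tilde d_t-\eta d_t-\kappa_tw_L,\qquad\kappa_t=\ln\frac{t+2}{t+1}\le\frac1{t+1}.\tag{2.9}$$

Call a time $t<n$ *lagging* if $\langle Y_t,d\rangle<-3\theta$ for some $d\in\mathcal S_L$. At such a time (2.2) gives $\ell_L(R_t)\ge a\min\{1,e^{3\theta}/(t+1)\}$. On the other hand, by lemma 2.1 and $\lambda\le e^\theta$,

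$$\sum_{t<n}\mathrm E\,\ell_L(R_t)=n\,\ell_L(p)+\eta^{-1}\langle w_L,\mathrm ER_n-r_{in}\rangle\le Ce^\theta.$$

So the expected number of lagging times is at most $Cne^{-2\theta}$. Likewise, the sum of $\kappa_t$ over the lagging times with $t+1>e^{3\theta}$ has expectation at most $Ce^{-2\theta}$.

Outside an event of probability $Ce^{-\theta}+n\varepsilon_L^\circ(p)$, the following three statements hold.

(a) $\langle Y_t,\tilde d_t\rangle\le2\theta$ for all $t<n$. By (2.2), this fails at time $t$ with probability at most $Ce^{-2\theta}/(t+1)$.

(b) Every non-zero $d_t$ lies in $\mathcal S_L$, and $d_t=0$ at lagging times. Since $d_t$ is independent of $Y_t$, the second part fails with probability at most $Cne^{-2\theta}\cdot e^\theta/n$.

(c) The sum of $\kappa_t$ over all lagging times is at most $3\theta+2$. This follows from Markov's inequality.

Let $\hat Y_t$ start at $r_{in}$ and have the increments in (2.9), except that $-\kappa_tw_L$ is omitted at lagging times. By (c), $\|\hat Y_t-Y_t\|\le C\theta$.

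Split each step of $\hat Y$ into moves in the directions $\tilde d_t$, $-d_t$ and $-w_L$. Each direction $y$ that is used at time $t$ satisfies $\langle Y_t,y\rangle\le C\theta$. For $\tilde d_t$ this is (a). The other two are used only at times which are not lagging, so it follows from (b) and (1.2). The end point of each move is within $C\theta$ of $Y_t$. Lemma A.1 now gives $\|\hat Y_t\|\le C\theta$ for all $t\le n$. □

Set $\sigma=\sqrt{B\ln\lambda}$. By (H2), $\ln\lambda=o(\sigma)$ and $\sigma=o(B)$, while $B\le\lambda$. Call $r$ *settled in $L$* if $\|r-\lambda w_L\|\le\sigma$, and *settled* if this holds for some $L$.

If $r$ is settled in $L$, then $\Lambda(r)=L$. By (2.3), also $\varepsilon_L(r)\le e^{C\sigma}/n$ and $n\varepsilon_L^\circ(r)\le n^{-\beta/2}$. For such a teacher, proposition 2.2 gives a constant $C_1$ with

$$\mathrm P\Big(\max_{t\le n}\|Y_t\|>C_1\sigma\Big)\le Ce^{-\sigma}.\tag{2.10}$$

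By lemma 2.1 and the Cauchy-Schwarz inequality, this event contributes $O(\lambda e^{-\sigma/2})=o(1)$ to $\mathrm E\max_t\|Y_t\|$. Thus (2.4) becomes

$$g(r)=\frac{w_L+o(1)}K\qquad\text{uniformly for $r$ settled in $L$.}\tag{2.11}$$

**Lemma 2.2.** *Let $U_L=\{r\mid\varepsilon_L(r)\le\lambda^5/n\}$. There is a probability measure $\chi_L$, carried by rankings settled in $L$, such that $\mathrm P_r(\rho_1\in\cdot)\ge a\lambda^{-5}\chi_L$ for all $r\in U_L$.*

*Proof.* Let $p_L$ give probability $\tilde p(i)$ to $(i,L(i))$. For $r\in U_L$ we have $p_r\ge(1-C\lambda^5/n)\,p_L$. For $t\le n/\lambda^5$, the law of $R_t$ under $p_r$ is therefore at least $a$ times its law under $p_L$.

By (H2), $\tau\in[n/\lambda^6,n/\lambda^5]$ with probability at least $a\lambda^{-5}$. For such $\tau$ and observations from $p_L$, proposition 2.2 with $\theta=\ln\lambda$ shows that $R_\tau$ is settled in $L$ with probability at least $\frac12$. Let $\chi_L$ be the law of $R_\tau$ under $p_L$, conditioned on these two events. □

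**Proposition 2.3.** *For all $\rho_0$ and $k\ge\lambda^6$, the probability $u_k$ that $\rho_k$ is not settled is at most $C/\lambda$.*

*Proof.* Let $k\ge\lambda^4$. By proposition 2.1, $\rho_k\in U_{\Lambda_k}$ except with probability $C/\lambda$. By lemma 2.2, the probability that $\rho_k$ is not settled while $\rho_{k+1}$ is settled is thus at least $a\lambda^{-5}(u_k-C/\lambda)$.

Conversely, suppose that $\rho_k$ is settled in $L$, that $\varepsilon_L(\rho_k)\le\lambda^{11}/n$ and that $\tau\ge n/\lambda^7$. Proposition 2.2 with $\theta=11\ln\lambda$ gives $\|\rho_{k+1}-\lambda w_L\|\le C\ln\lambda\le\sigma$, except with probability $C\lambda^{-11}$. The second and third supposition each exclude an event of probability at most $C\lambda^{-7}$. Hence

$$u_{k+1}\le(1-a\lambda^{-5})\,u_k+C\lambda^{-6},$$

and iteration proves the claim. □

Propositions 2.1 and 2.3 establish theorem 1.1(i).

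## 2.4 The Markov property in the limit

We observe the chain in blocks of $M=\lfloor n^{3/4}\rfloor$ generations and set $h=M/K$. Then $h\to0$ and $M/n=o(h)$. Call $r$ *close to $L$* if $\ell_L(r)\le n^{-1/2}$. The ranking $\lambda w_L$ is close to $L$.

If $\Lambda(r)\ne L$, then $\ell_L(r)\ge a$. So (2.4) gives, for every $r$ and $k\le M$,

$$\mathrm P_r(\Lambda_k\ne L)\le C\big(\ell_L(r)+M\lambda/n\big).\tag{2.12}$$

For $r$ close to $L$, (2.12) and proposition 2.3 imply

$$\mathrm E_r\,\#\{k<M\mid\rho_k\text{ is not settled in }L\}\le CM/\lambda.\tag{2.13}$$

By (2.4), these generations contribute $O(M/n)=o(h)$ to $\sum_{k<M}\mathrm E_r\,g(\rho_k)$. To the others (2.11) applies. Proposition 2.1 allows us to replace $m(\rho_M)$ by $m_{\Lambda_M}$ with an error $O(\lambda^4/n)$. Hence

$$\mathrm E_r\,m_{\Lambda_M}-m_L=h\,(w_L+o(1)).\tag{2.14}$$

Define

$$\Pi(L,L')=\mathrm P_{\lambda w_L}(\Lambda_M=L'),\qquad Q_n=h^{-1}(\Pi-\mathrm{Id}).$$

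Taking the scalar product of (2.14) with $w_L$ and using (1.3), we see that $(Q_n)$ is bounded. By (2.14), its limit points satisfy (Q1).

**Lemma 2.3.** *Uniformly for $r$ close to $L$, we have $\mathrm P_r(\Lambda_M=L')=\Pi(L,L')+o(h)$.*

*Proof.* Run two chains, from $r$ and from $\lambda w_L$. By lemma 2.2 there is a Markovian coupling under which they merge with probability at least $a\lambda^{-5}$ whenever both lie in $U_L$. After merging they stay together.

For $\lambda^4\le k\le M$, both lie in $U_L$ except with probability $C/\lambda$, by proposition 2.1 and (2.12). The probability of not having merged therefore obeys the recursion in the proof of proposition 2.3. At $k_1=\lceil\lambda^6\rceil$ it is at most $C/\lambda$.

If the two languages differ at time $M$, the chains had not merged at $k_1$, and one of the languages is not $L$. By (2.12), applied at time $k_1$, and by (2.4), this has probability at most

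$$C\Big(n^{-1/2}+\frac{k_1\lambda}n+\frac1\lambda\cdot\frac{M\lambda}n\Big)=o(h).\qquad\square$$

For $k\ge\lambda^4$, proposition 2.1 shows that $\rho_k$ is close to $\Lambda_k$ except with probability $C\lambda^4n^{-1/2}=o(h)$. Thus, uniformly in $f\colon\mathcal L\to[0,1]$,

$$\mathrm E\big|\mathrm E(f(\Lambda_{k+M})\mid\mathcal F_k)-\Pi f(\Lambda_k)\big|=o(h).$$

Apply this to $\lfloor T/h\rfloor$ consecutive blocks, with $f=\Pi^j\mathbf 1_{\{L\}}$. The errors add up to $o(1)$. By (2.12), the remaining incomplete block changes the language with probability $o(1)$. Since $(Q_n)$ is bounded, $\Pi^{\lfloor T/h\rfloor}-e^{TQ_n}\to0$. This proves the approximation in theorem 1.1(ii).

For the stationary chain we obtain $\nu_n-\nu_ne^{TQ_n}\to0$ for every $T$. Along a subsequence with $\nu_n\to\nu$ and $Q_n\to Q$, it follows that $\nu Q=0$. For parts (ii) and (iii), only (Q2) remains to be shown.

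## 2.5 The direction of change

A learner who halts early makes errors on several contrasts. Condition (Q2) says that, apart from reversals entailed by the geometry of the cone, only one of these errors takes over. Fix $L$, drop it from the notation, and define

$$\phi(z)=\min_{d\in\mathcal S}\langle v_d,z\rangle.$$

This function is concave, positively homogeneous and Lipschitz. On the cone generated by $\mathcal D$ it is non-negative, and it vanishes there exactly on $\bigcup_{d\in\mathcal S}F(d)$. By Jensen's inequality and (2.4),

$$\mathrm E_r\,\phi(z(\rho_1))\le\phi(z(r))+C\lambda/n\qquad\text{for all }r.\tag{2.15}$$

**Proposition 2.4 (Separation of errors).** *Let $\rho_0$ depend on $n$ in such a way that $\|\rho_0\|=O(\lambda)$ and that $\ell_0=\ell(\rho_0)$ satisfies*

$$\ell_0\to0,\qquad n\ell_0/\lambda^2\to\infty,\qquad\varepsilon^\circ(\rho_0)/\ell_0\to0.$$

*Then for each fixed $J\in\mathbb N$, with $C$ independent of $J$,*

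$$\limsup_{n\to\infty}\ \ell_0^{-1}\,\mathrm E\,\phi(z(\rho_J))\le CJ^{-1/5}.$$

*Proof.* Let $k\le J$. By (2.4), $\mathrm E\,\ell(\rho_k)=\ell_0(1+o(1))$, so we may assume that $J$ is large. By (2.5) and (2.6), $\mathrm E\,\mathrm D(\rho_{k+1}\|\rho_k)\le C\ell_0$.

*Step 1: errors stay rare and stay on the support vectors.* Put $\psi=\varepsilon^\circ+\varepsilon^2$. For $A\subseteq G$ and $b\ge1$, the variational inequality for relative entropy gives

$$b\,p_{r'}(A)\le\mathrm D(r'\|r)+\ln\mathrm E_{p_r}e^{b\mathbf 1_A}\le\mathrm D(r'\|r)+e^bp_r(A).$$

Apply this to the events defining $\varepsilon^\circ$ and $\varepsilon$. In the second case multiply by $\varepsilon(r')\le1$ and use $2e^b\varepsilon(r)\varepsilon(r')\le\varepsilon(r')^2+e^{2b}\varepsilon(r)^2$. The result is

$$\psi(r')\le\frac3b\,\mathrm D(r'\|r)+e^{2b}\psi(r).$$

By hypothesis $\psi(\rho_0)=o(\ell_0)$. Since $b$ is arbitrary, induction gives $\mathrm E\,\psi(\rho_k)=o(\ell_0)$ for all $k\le J$.

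*Step 2: in some generation the direction of the errors hardly changes.* The direction $y(r)=z(r)/\ell(r)$ is bounded. Expanding the square and using (2.4),

$$\mathrm E_r\big[\ell(\rho_1)\|y(\rho_1)-y(r)\|^2\big]=\mathrm E_r\big[\ell(\rho_1)\|y(\rho_1)\|^2\big]-\ell(r)\|y(r)\|^2+O(\lambda/n).$$

The right-hand side telescopes over generations. Hence there is $k<J$, depending on $n$, with

$$\mathrm E\big[\ell(\rho_{k+1})\|y(\rho_{k+1})-y(\rho_k)\|^2\big]\le C\ell_0/J.\tag{2.16}$$

*Step 3: a mixture of errors forces the direction to change.* Put $\delta=J^{-1/5}$ and condition on $\rho_k=r$. Let $\mathbf P$ be the transition matrix of (1.1) with teacher $r$, let $\pi$ be the law of $R_\tau$, and let $\pi^*$ be the law of $R_n$. As $\tau$ is uniform, $\pi\mathbf P\le\pi+\pi^*/n'$. For grid points $s\ne s'$ it follows that

$$\pi(s)\,\mathbf P(s,s')\le\pi(s')\big(1-\mathbf P(s',s')\big)+\pi^*(s')/n'.\tag{2.17}$$

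Call $s$ *mixed* if

$$\psi(s)\le\delta^2\varepsilon(s),\qquad\varepsilon(s)\ge\delta\varepsilon(r),\qquad x_d(s)\ge\delta\varepsilon(s)\ \text{ for two distinct }d\in\mathcal S.$$

We have $\phi(z(s))\le C(\varepsilon(s)-x_d(s))$ for every $d\in\mathcal S$. Considering the first of the three conditions that fails, we get

$$\phi(z(s))\le C\big(\delta^{-2}\psi(s)+\delta\varepsilon(r)+\delta\varepsilon(s)\big)\qquad\text{if $s$ is not mixed.}\tag{2.18}$$

Now let $s$ be mixed. Then $\varepsilon(s)\le\delta^2$, $\varepsilon^\circ(s)\le\delta^2\varepsilon(s)$ and $\varepsilon(r)\le\delta$. Choose $d,d'$ as in the third condition, with $\|d\|\ge\|d'\|$. Then $\langle d,d-d'\rangle\ge\frac12\|d-d'\|^2\ge\frac12$. Put $s^+=s+\eta d$. The ratio $p_{s^+}/p_s$ lies between two positive constants, and (2.1) gives

$$x_{d''}(s^+)=x_{d''}(s)\,e^{-\eta\langle d,d''\rangle}\,(1+O(\delta^2)),\qquad d''\in\mathcal D.$$

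For $\xi\in[0,\eta]$ let $q_\xi$ be the distribution on $\mathcal S$ proportional to $x_{d''}(s)e^{-\xi\langle d,d''\rangle}$. Since $\langle w,\cdot\rangle=1$ on $\mathcal S$, the vectors $y(s)$ and $y(s^+)$ are the means of $q_0$ and $q_\eta$ up to $O(\delta^2)$.

The derivative in $\xi$ of the $q_\xi$-mean of $\langle d,\cdot\rangle$ is minus its variance. That variance is at least

$$\frac{q_\xi(d)\,q_\xi(d')}{q_\xi(d)+q_\xi(d')}\,\langle d,d-d'\rangle^2\ge a\delta.$$

As $\delta$ is small, we conclude that

$$\|y(s^+)-y(s)\|\ge a\delta.\tag{2.19}$$

The algorithm moves from $s$ to $s^+$ if the teacher follows $L$ and the learner makes the error $d$. Hence $\mathbf P(s,s^+)\ge x_d(s)(1-C\varepsilon(r))\ge a\delta\,\ell(s)$. Also $1-\mathbf P(s^+,s^+)\le\varepsilon(s^+)+\varepsilon(r)\le C\ell(s^+)/\delta$. By (2.17),

$$\pi(s)\ell(s)\le C\delta^{-2}\big(\pi(s^+)\ell(s^+)+\pi^*(s^+)/n\big).$$

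Put $\omega(s)=\pi(s)\ell(s)\|y(s)-y(r)\|^2$. By (2.19), one of $y(s)$ and $y(s^+)$ is at distance at least $a\delta/2$ from $y(r)$. In either case

$$\pi(s)\ell(s)\le C\delta^{-4}\big(\omega(s)+\omega(s^+)+\pi^*(s^+)/n\big).$$

Sum over mixed $s$, noting that each $s^+$ arises at most $\#\mathcal S$ times, and take the expectation over $r$. With (2.16), (2.18) and step 1 we obtain

$$\mathrm E\,\phi(z(\rho_{k+1}))\le C\big(\delta+\delta^{-4}/J\big)\ell_0+o(\ell_0)=\big(CJ^{-1/5}+o(1)\big)\ell_0.$$

By (2.15), passing from generation $k+1$ to generation $J$ adds at most $CJ\lambda/n=o(\ell_0)$. □

The proposition holds for every sequence of starting points. It therefore holds uniformly over any sets of rankings on which its hypotheses hold uniformly. We now show that almost all of the drift (2.11) comes from learners to whom it applies.

**Proposition 2.5.** *Every limit point of $(Q_n)$ satisfies (Q2).*

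*Proof.* Put $\sigma'=\sqrt{B\sigma}$, so that $\sigma=o(\sigma')$ and $\sigma'=o(B)$. Let $t_1=\lceil n_0e^{\sigma'}\rceil$ and $t_2=\lfloor ne^{-\sigma'}\rfloor$. Consider a teacher $r$ settled in $L$, and let $\zeta$ be the first time with $\|Y_t\|>C_1\sigma$. Call the learner an *innovator* on the event

$$A=\{t_1\le\tau<t_2\wedge\zeta\}.$$

On $A$ we have $\|\rho_1-bw\|\le C_1\sigma$ with $b=\ln(\tau+1)\in[\sigma',\lambda-\sigma']$. By (2.3), such rankings satisfy the hypotheses of proposition 2.4 uniformly.

Summing the expected increments of (1.1) before $\zeta$, and using (2.10) and lemma 2.1,

$$\eta\sum_{t=t_1}^{t_2-1}\mathrm E\big[z(R_t)-z(r);\,t<\zeta\big]=\mathrm E\big(R_{t_2\wedge\zeta}-R_{t_1\wedge\zeta}\big)=B\,(w+o(1)).$$

Here $t_2\|z(r)\|\le Ce^{C\sigma-\sigma'}\to0$. Dividing by $\eta n'$ and comparing with (2.11) gives

$$\mathrm E_r[z(\rho_1);A]=\frac{w+o(1)}K,\qquad\mathrm E_r[z(\rho_1);A^c]=z(r)+o(1/K).$$

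In particular $\mathrm E_r[\ell(\rho_1);A]\le C/K$. Apply proposition 2.4 on $A$, and Jensen's inequality to $\phi(\mathbf 1_{A^c}z(\rho_1))$. For fixed $J$ this gives

$$\mathrm E_r[\phi(z(\rho_{1+J}));A]+\mathrm E_r[\phi(z(\rho_1));A^c]\le\phi(z(r))+\frac{CJ^{-1/5}+o(1)}K.\tag{2.20}$$

Start the chain at $\lambda w$, where $\phi(z(\lambda w))\le C/n$. Define stopping times by $k_0=0$ and the following rule. If $\rho_{k_j}$ is settled in $L$ and the next learner is an innovator, set $k_{j+1}=k_j+1+J$. Otherwise set $k_{j+1}=k_j+1$. Stop at the first $k_j\ge M-J$, which is at most $M$.

At most $M$ of these steps start from rankings settled in $L$, and (2.20) applies to them. By (2.13) and (2.15), the other steps add $O(M/n)=o(h)$ to the expectation of $\phi$. So do the at most $J$ generations that remain until time $M$. Hence

$$\mathrm E_{\lambda w}\,\phi(z(\rho_M))\le\big(CJ^{-1/5}+o(1)\big)h.$$

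By proposition 2.1 the same bound holds for $\phi(m_{\Lambda_M}-m_L)$. Since $J$ is arbitrary, every limit point $Q$ satisfies

$$\sum_{L'\ne L}Q(L,L')\,\phi(m_{L'}-m_L)=0.$$

All terms are non-negative, so each is zero. This is (Q2). □

The proof of theorem 1.1 is complete.

# Chapter 3. Interpretation of the limit theorems

Section 3.1 discusses formula (1.4), section 3.2 evaluates it in two examples, and section 3.3 lists what remains open. In the first two sections we assume (H1), (H2) and non-degeneracy.

## 3.1 Learnability, frequency and the rate of change

Let $\gamma_L=1/\|w_L\|$ be the margin of $L$. Taking the scalar product of (1.2) with $w_L$ gives

$$\sum_{d\in\mathcal S_L}f_L(d)\,Q^*(L,L^d)=\sum_{d\in\mathcal S_L}\alpha_L(d)=\gamma_L^{-2}.\tag{3.1}$$

Up to the squared length of the longest contrast, the right-hand side is Novikoff's (1962) bound on the number of errors of a perceptron learning $L$. This familiar measure of difficulty thus equals the frequency-weighted rate at which the language changes.

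Formula (1.4) also separates the roles of structure and usage. The multipliers depend only on the constraints, while frequency of use enters only as a divisor. A contrast with multiplier zero has reversal rate zero, however rare it is, until some other change has occurred. The gain and the range of halting times only fix the unit of time, and the initial ranking drops out.

## 3.2 Two applications to syntax

We compare the limiting typology with a baseline that involves no learning: the share of each language among isotropically distributed rankings. This is the analogue for weights of the ranking volume of Bane and Riggle (2008).

**Example 1.** *Word order harmony.* In the style of Pater (2012), take $l$ phrase types as inputs, each with a head-initial and a head-final candidate. One general constraint penalizes all head-initial candidates and another all head-final ones. Each phrase type also has such a pair of constraints of its own.

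Let $d_i$ be the violation vector of the head-final candidate of type $i$ minus that of the head-initial one. Then $\|d_i\|^2=4$ and $\langle d_i,d_{i'}\rangle=2$ for $i\ne i'$. The $d_i$ are linearly independent, so the system is non-degenerate and all $2^l$ languages are possible.

In a language with $j$ head-initial types, the multipliers are

$$\frac{2(l-j)+1}{2(l+1)}\ \text{ for a head-initial type},\qquad\frac{2j+1}{2(l+1)}\ \text{ for a head-final type}.$$

Indeed, they are positive, and the vector they define by (1.2) has scalar product one with every contrast. A change and its reverse have the same divisor $\tilde p(i)$. The matrix $Q^*$ is therefore irreducible and satisfies detailed balance with weights $\Gamma(j+\frac12)\,\Gamma(l-j+\frac12)$. Normalizing,

$$\lim_{n\to\infty}\nu_n(j\text{ types are head-initial})=\binom{2j}{j}\binom{2l-2j}{l-j}\,4^{-l}.$$

This is the discrete arcsine law, whatever the frequencies of the phrase types. The two harmonic languages together have probability $2\binom{2l}{l}4^{-l}\sim2/\sqrt{\pi l}$.

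Under the baseline we may take $\langle r,d_i\rangle=X_0+X_i$ with independent, identically distributed centred Gaussians. Then $j$ is uniform on $\{0,\dots,l\}$, and harmony has probability only $2/(l+1)$. ◊

**Example 2.** *Counting cumulativity.* We reduce the genitive variation discussed in Fischer (2005: §3.3) to two constraints. The first is violated once by the *of*-genitive. The second is violated by the *s*-genitive once for each modifier of the possessor. Take two equally frequent inputs with $j\ge1$ and $j+1$ modifiers. Up to sign, the contrasts are $(1,-j)$ and $(1,-j-1)$.

Two of the four languages treat the inputs alike, and for them $w_L=\pm(1,-j)/(1+j^2)$. The other two distinguish $j$ from $j+1$ modifiers, and for them $w_L=\pm(2j+1,2)$. Every jump leads from one class to the other. By (3.1), the rates of leaving the two classes are $2/(1+j^2)$ and $2\big((2j+1)^2+4\big)$. Hence

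$$\lim_{n\to\infty}\nu_n(\text{the language counts})=\frac1{1+(1+j^2)\big((2j+1)^2+4\big)}.$$

This equals $1/27$ for $j=1$ and $1/146$ for $j=2$, and it decays like $1/(4j^4)$. The baseline is $\pi^{-1}\arctan\big(1/(j^2+j+1)\big)\sim1/(\pi j^2)$. Counting remains possible, but transmission doubles the exponent of its decay. ◊

## 3.3 Possible extensions and conclusions

The spread of the halting times is used in an essential way. In our model, change originates with learners who halt early compared with $n$. A fixed halting time, common in simulations, is not covered, and we do not claim (1.4) for it. The theorems are asymptotic, and some of our error terms decrease only logarithmically or more slowly.

We have not treated ranks restricted to be non-negative, several teachers per learner, unobserved inputs, or the infinite generators admitted by Fischer. For degenerate systems we have proved the Markov approximation and conditions (Q1) and (Q2), but not that $Q_n$ converges.

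Within these limits, the typology produced by a gradual maximum entropy learner can be calculated. For a non-degenerate system one solves a quadratic program for each language and then finds the invariant distributions of the matrix (1.4).

# Appendix A. Boundedness of perceptron type sequences

The following lemma is a form of the perceptron cycling theorem (Block and Levin, 1970). We include a proof because we need variable step lengths and linear dependence on the threshold.

**Lemma A.1.** *For every finite set $F\subset\mathbb R^N$ there is a constant $C_F$ with the following property. Let $\theta>0$ and $x_{j+1}=x_j+\kappa_jy_j$, where $\kappa_j\ge0$, $y_j\in F$ and $\langle x_{j+1},y_j\rangle\le\theta$. Then $\|x_j\|\le\|x_0\|+C_F\theta$ for all $j$.*

*Proof.* We may assume that $F$ contains a non-zero vector. Let $\mathcal W$ be the finite family of subspaces spanned by subsets of $F$, including $\{0\}$. Write $P_W$ for orthogonal projection onto $W$. Let $\gamma>0$ be the least distance between a vector $y\in F$ and a subspace $W\in\mathcal W$ not containing it, and let $\Gamma=\max_{y\in F}\|y\|$. Choose $0=b_0<b_1<\dots<b_N$ such that

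$$\gamma\sqrt{b_{k+1}-b_k}>1+\Gamma\sqrt{b_k}.$$

Define

$$V_W(x)=b_{\dim W}\,\theta^2+\|P_{W^\perp}x\|^2,\qquad V=\max_{W\in\mathcal W}V_W.$$

Since $\|x\|^2\le V(x)\le\|x\|^2+b_N\theta^2$, it suffices to show that $V$ does not increase in a step $x'=x+\kappa y$.

Let $W$, of dimension $k$, attain the maximum at $x'$. If $y\in W$, then $V(x)\ge V_W(x)=V_W(x')=V(x')$. Otherwise put $y^\perp=P_{W^\perp}y$. Comparing $V_W(x')$ with $V_{\{0\}}(x')$ and with $V_{W+\mathbb Ry}(x')$ gives

$$\|P_Wx'\|\le\sqrt{b_k}\,\theta,\qquad|\langle x',y^\perp\rangle|\ge\gamma\sqrt{b_{k+1}-b_k}\,\theta.$$

But $\langle x',y^\perp\rangle=\langle x',y\rangle-\langle P_Wx',y\rangle\le(1+\Gamma\sqrt{b_k})\,\theta$. By the choice of $b_{k+1}$, it follows that $\langle x',y^\perp\rangle<0$. Therefore $\|P_{W^\perp}x\|=\|P_{W^\perp}x'-\kappa y^\perp\|\ge\|P_{W^\perp}x'\|$, and again $V(x)\ge V(x')$. □

# Bibliography

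Dmitry Babichev and Francis Bach. Constant step size stochastic gradient descent for probabilistic modeling. arXiv:1804.05567, 2018.

Max Bane and Jason Riggle. Three correlates of the typological frequency of quantity-insensitive stress systems. In *Proceedings of SIGMORPHON*, 2008.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26:229–235, 1970.

Markus Fischer. *A Robbins-Monro type learning algorithm for an entropy maximizing version of stochastic Optimality Theory*. Master's thesis, Humboldt University Berlin, 2005.

Sharon Goldwater and Mark Johnson. Learning OT constraint rankings using a maximum entropy model. In *Proceedings of the Stockholm Workshop on Variation within Optimality Theory*, pages 111–120, 2003.

Thomas L. Griffiths and Michael L. Kalish. Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, 31:441–480, 2007.

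Coral Hughto. Investigating the consequences of iterated learning in phonological typology. In *Proceedings of the Society for Computation in Linguistics*, 2018.

Gerhard Jäger. Maximum entropy models and stochastic Optimality Theory. Manuscript, 2003.

Gerhard Jäger. Learning constraint sub-hierarchies: The bidirectional gradual learning algorithm. In R. Blutner and H. Zeevat, editors, *Optimality Theory and Pragmatics*. Palgrave Macmillan, 2004.

Fariba Jangjoo, Matteo Marsili, and Yasser Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.

Motoo Kimura. Evolutionary rate at the molecular level. *Nature*, 217:624–626, 1968.

Mor Shpigel Nacson, Nathan Srebro, and Daniel Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. In *Proceedings of AISTATS*, 2019. arXiv:1806.01796.

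A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

Joe Pater. Emergent systemic simplicity (and complexity). *McGill Working Papers in Linguistics*, 22, 2012.

Anna N. Rafferty, Thomas L. Griffiths, and Marc Ettlinger. Exploring the relationship between learnability and linguistic universals. In *Proceedings of the 2nd Workshop on Cognitive Modeling and Computational Linguistics*, pages 49–57, 2011.

Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19, 2018. arXiv:1710.10345.

Robert Staubs. *Computational modeling of learning biases in stress typology*. PhD thesis, University of Massachusetts Amherst, 2014.

Sho Yaida. Fluctuation-dissipation relations for stochastic gradient descent. In *Proceedings of ICLR*, 2019.
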